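# Value-Oblivious Secretaries with Advice: Short Proofs by Counting Misses

Claude

*Autonomous unpublished manuscript*

**Abstract.** An ordinal secretary algorithm is given an unreliable prediction of the position of the best candidate. We derive its consistency–robustness trade-offs from one number, the probability that it lets the best candidate go by. This gives short proofs of the guarantees that NourMohammadi, Cao, Sun and Tan state for their algorithms D-WNA and R-WNA. It also shows that D-WNA is asymptotically Pareto-optimal among deterministic wait-and-accept algorithms. Their claim of optimality among *all* deterministic algorithms is false under the standard definitions, and we give a counterexample. Finally, we obtain the exact optimum over all algorithms, for every number of candidates, without linear programming. Balkanski, Chatzitheodorou, Gkatzelis and Yang first determined this optimum by LP duality.

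## 1 INTRODUCTION

An online algorithm that receives a prediction is judged twice. Its *consistency* is its performance when the prediction is right, and its *robustness* is its performance under the worst prediction. Proving that a trade-off between the two cannot be improved is usually harder than achieving it, because the proof must control every competing algorithm.

We study this question for the secretary problem with relative ranks [6]. Much of the work on secretaries with predictions concerns predicted values [1, 5]. NourMohammadi et al. [7, 8] instead predict the position of the best candidate. They propose a deterministic algorithm, D-WNA, and a randomized one, R-WNA, whose guarantees are stated without proof in [7, Theorems 2.1 and 2.2]. Balkanski et al. [2] later found the optimal trade-off over all algorithms. They extend the linear program of Buchbinder, Jain and Singh [4] to one indexed by observable histories, and then exhibit a dual solution that matches their algorithm.

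This note replaces that machinery with one observation: *a rule that seldom lets the best candidate go by can seldom be waiting late.* Its proof takes two lines, and it reduces an arbitrary stopping rule to a single parameter. We use it for three results.

- Theorems 2.1 and 2.2 establish all the performance guarantees in [7], and the asymptotic optimality of each algorithm within its wait-and-accept class.
- Proposition 2.3 shows that the restriction to this class is necessary. The optimality clause of [7, Theorem 2.1] is therefore false as literally written.
- Theorem 2.4 gives the correct statement for unrestricted algorithms, and so reproves the optimum of [2, Theorem 3].

The trade-offs are due to [2, 7, 8], as is the discovery in [2] that wait-and-accept algorithms are suboptimal. Our contribution is the proof. We have not seen the proofs in [8], and our elementary arguments about cutoffs may overlap with them.

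## 2 ALGORITHMIC APPROACH

**Model.** There are $N$ candidates in uniformly random order, and $J$ is the position of the best. A *record* is a candidate who beats all earlier ones. A *rule* selects a position $\tau\in\{1,\dots,N,\infty\}$, where $\infty$ means that nobody is selected. Whether $\tau=i$ depends only on the relative order of the first $i$ candidates and on independent coins. The rule *wins* if $\tau=J$ and *misses* if $\tau>J$.

An algorithm assigns a rule $\tau_p$ to each prediction $p\in\{1,\dots,N\}$. As in [2, Definition 5],

$$
\text{robustness}=\min_p\Pr[\tau_p=J],\qquad
\text{consistency}=\frac1N\sum_{p=1}^N\Pr[\tau_p=p\mid J=p].
$$

The rule $\mathrm{WNA}(k)$, with *cutoff* $k$, rejects $k$ candidates and then selects the first record. A *wait-and-accept algorithm* uses such a rule for every $p$. Its cutoff is a function of $p$ or, in the randomized case, is drawn from a distribution that depends only on $p$.

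**Notation.** Fix $\lambda\ge1$ and put $\beta=1/(\lambda e)$. The function $f(t)=t\ln(1/t)$ is concave on $[0,1]$ and has its maximum $1/e$ at $t=1/e$. The set $\{f\ge\beta\}$ is the interval $[a,b]$, where

$$
a=e^{W_{-1}(-\beta)}\le 1/e\le b=e^{W_0(-\beta)}
$$

and $W_{-1},W_0$ are the real branches of the Lambert function. (The minus sign inside $W_0$ is omitted in [7]; without it, $b$ would exceed $1$.) The finite analogue of $f$ is

$$
F(x)=\frac1N\left(\sum_{i=0}^{N-1}\min\Big\{1,\frac xi\Big\}-x\right),\qquad x\ge0,
$$

with the convention $x/0=\infty$. It is concave, and linear between consecutive integers. Comparing the sum with $\int_0^N\min\{1,x/y\}\,dy=x+x\ln(N/x)$ gives

$$
f(x/N)\le F(x)\le f(x/N)+1/N\qquad(0\le x\le N).\tag{1}
$$

**Core Idea.** The win probability of any rule is bounded in terms of its miss probability, and wait-and-accept rules meet the bound.

**MISS LEMMA.** *For any rule, let $x=N\Pr[\tau>J]$ and $S_i=\Pr[\tau>i]$. Then*

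$$
\Pr[\tau=i+1\mid J=i+1]\le S_i\le\min\Big\{1,\frac xi\Big\}\qquad(0\le i<N),\tag{2}
$$

$$
\Pr[\tau=J]=\frac1N\left(\sum_{i=0}^{N-1}S_i-x\right)\le F(x).\tag{3}
$$

*For $\mathrm{WNA}(k)$ we have $x=k$, $S_i=\min\{1,k/i\}$ and $\Pr[\tau=J]=F(k)$.*

*Proof.* Permuting the first $i$ candidates preserves the events $\{J\le i\}$ and $\{J=i+1\}$. Each is therefore independent of the relative order of those candidates, and hence of $\{\tau>i\}$. This gives the first inequality in (2). It also gives

$$
\frac xN\ \ge\ \Pr[\tau>i,\ J\le i]\ =\ \frac iN\,S_i,
$$

$$
\Pr[\tau=J]+\frac xN\ =\ \Pr[\tau\ge J]\ =\ \sum_{i=0}^{N-1}\Pr[\tau>i,\ J=i+1]\ =\ \frac1N\sum_{i=0}^{N-1}S_i,
$$

which prove the rest of (2) and (3). The rule $\mathrm{WNA}(k)$ misses exactly when $J\le k$. For $i>k$, it has $\tau>i$ exactly when the best of the first $i$ candidates is among the first $k$. ∎

The independence used here is classical and also underlies [4]. For rules that select only records, the constraints of [4] say that $iS_i$ is nondecreasing. The bound $iS_i\le x$ is their summed form.

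### 2.1 Deterministic Algorithm

Put $\ell=\lceil aN\rceil$, $u=\lfloor bN\rfloor$ and $m=\lfloor N/e\rfloor$. In the notation of [7], $I^{(\lambda)}_{\rm start}=\ell+1$, $I^{(\lambda)}_{\rm end}=u+1$ and $L^{(\lambda)}=u-\ell$.

**D-WNA [7].** Use cutoff $m$ if $p\le\ell$, and cutoff $\min\{p-1,u\}$ otherwise.

**THEOREM 2.1.** *Fix $\lambda\ge1$ and let $\beta=1/(\lambda e)$.*

1. *For every $N$, D-WNA is $\beta$-robust and $(L^{(\lambda)}/N+\beta)$-consistent.*
2. *As $N\to\infty$, every deterministic wait-and-accept algorithm with robustness at least $\beta-o(1)$ has consistency at most $b-a+\beta+o(1)$. D-WNA attains this bound, and $b-a+\beta$ is strictly decreasing in $\beta$. Thus D-WNA is asymptotically Pareto-optimal in this class.*

*Proof.* **Guarantees.** By (1), every cutoff $k\in[\ell,u]$ has $F(k)\ge f(k/N)\ge\beta$. For the cutoff $m$ we use a standard rounding estimate (see, e.g., [3, Section 2.3]). With $y=N/e$, the inequality $\ln z\ge1-1/z$ at $z=y/(m+1)$ gives

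$$
NF(m)\ \ge\ 1+m\ln\frac N{m+1}\ \ge\ m+1-\frac my\,(m+1-y)\ \ge\ y.
$$

Hence $F(m)\ge1/e\ge\beta$.

If $\ell>u$, then $u=m=\ell-1$, because $m\le u$ and $\ell\le m+1$. In that case D-WNA is always $\mathrm{WNA}(m)$, $L^{(\lambda)}=-1$, and both claims hold.

Otherwise every cutoff used is $m$ or lies in $[\ell,u]$, which proves robustness. With a correct prediction, D-WNA wins whenever $\ell<J\le u$, and it coincides with $\mathrm{WNA}(u)$ whenever $J>u$. Since $\mathrm{WNA}(u)$ wins only when $J>u$, the consistency is at least $(u-\ell)/N+F(u)\ge L^{(\lambda)}/N+\beta$.

**Optimality.** Let $sN$ and $tN$ be the smallest and largest cutoffs of a competing algorithm. Robustness and (1) give $f(s),f(t)\ge\beta-o(1)$, so $s\ge a-o(1)$ and $t\le b+o(1)$.

The algorithm loses if $J\le sN$. If $J>tN$, it wins only if $\mathrm{WNA}(tN)$ wins, since raising a winning cutoff to another value below $J$ keeps it winning. The function $t+f(t)$ is increasing on $[0,1]$, so the consistency is at most

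$$
t-s+F(tN)\ \le\ t+f(t)-s+1/N\ \le\ b+\beta-a+o(1).
$$

D-WNA attains this because $L^{(\lambda)}/N\to b-a$. Finally, increasing $\beta$ increases $a$ and decreases $b$, and so decreases $b+f(b)-a$. ∎

### 2.2 Randomized Algorithm

The randomized result of [7] is stated in the continuous setting, where positions and cutoffs are divided by $N$ and $N\to\infty$. By the Miss Lemma and (1), a random cutoff $T\in[0,1]$ then wins with probability $\mathbb E f(T)$. Given that the best candidate is at $p\in(0,1]$, it wins with probability $\mathbb E[(T/p)\mathbf 1\{T\le p\}]$.

**R-WNA [7].** Given $p$, draw $T$ from a distribution, possibly with atoms, that solves

$$
\max\ \mathbb E\Big[\frac Tp\,\mathbf 1\{T\le p\}\Big]\quad\text{subject to}\quad\mathbb E f(T)\ge\beta.\tag{4}
$$

Then run wait-and-accept with cutoff $T$.

**THEOREM 2.2.** *In the continuous setting, for every $\lambda\ge1$, R-WNA is $\beta$-robust and has consistency*

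$$
\eta(\lambda)=\int_0^a w(p)\,dp+(b-a)+\beta,\qquad\text{where } w(p)=\frac{1/e-\beta}{1/e-f(p)}.
$$

*No $\beta$-robust randomized wait-and-accept algorithm has larger consistency.*

*Proof.* The constraint in (4) is $\beta$-robustness. It suffices to find the value of (4) for each $p$ and integrate.

- If $p<a$, the objective is at most $q=\Pr[T\le p]$. Feasibility gives $\beta\le qf(p)+(1-q)/e$, that is, $q\le w(p)$. The value $w(p)$ is attained by taking $T=p$ with probability $w(p)$ and $T=1/e$ otherwise.
- If $a\le p\le b$, then $T=p$ is feasible and attains the value $1$.
- If $p>b$, Jensen's inequality gives $f(\mathbb ET)\ge\beta$, so $\mathbb ET\le b$. The objective is thus at most $b/p$, and $T=b$ attains this.

The last range contributes $\int_b^1(b/p)\,dp=f(b)=\beta$. ∎

### 2.3 Unrestricted Algorithms

A wait-and-accept rule that is willing to select an early candidate must also be willing to select the candidates who follow. A general rule can make an exception for one position.

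**Algorithm 1** $\mathrm{PEEK}(p,k,q)$, for $1\le p\le k$ and $q\in[0,1]$

1. If candidate $p$ is a record, select it with probability $q$ and stop.
2. Reject all other candidates among the first $k$, then select the first record.

Given $J=p$, this rule wins with probability $q$. The event that $\mathrm{WNA}(k)$ wins is preserved by permuting the first $k$ candidates. It is therefore independent of the event that $p$ is a record, which has probability $1/p$. Hence

$$
\Pr[\mathrm{PEEK}(p,k,q)\text{ wins}]=\frac qN+\Big(1-\frac qp\Big)F(k).\tag{5}
$$

**PROPOSITION 2.3.** *Fix $\lambda>1$. For all large $N$, some deterministic algorithm is at least as robust as D-WNA and has consistency larger by $a-o(1)$.*

*Proof.* Since $a<1/e$, we have $\ell\le m$ for large $N$. For $\sqrt N\le p\le\ell$, replace the rule of D-WNA by the deterministic rule $\mathrm{PEEK}(p,m,1)$. By (5), each new rule wins with probability at least $(1-N^{-1/2})/e$. For large $N$ this exceeds $F(u)=\beta+o(1)$, the win probability of D-WNA on prediction $u+1$. So the robustness does not drop. With a correct prediction and $\sqrt N\le J\le\ell$, D-WNA always loses and the new algorithm always wins. ∎

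For example, at $\beta=1/4$ the limiting consistency rises from about $0.83$ to about $0.95$.

We now determine the optimum exactly. Let $M=\max F\ge1/e$, and let $\kappa$ be the least maximizer of $F$, which is an integer below $N$. If $\kappa\ge1$, then on $[\kappa-1,\kappa]$ the function $NF(x)$ equals $\kappa$ plus a positive multiple of $x$. Hence $M>\kappa/N$. For $\beta\in[0,M]$, let $x^*\in[\kappa,N]$ be the largest solution of $F(x)=\beta$.

**THEOREM 2.4** (optimum first determined in [2]). *For every $N$ and $\beta\in[0,M]$, the largest consistency of a $\beta$-robust algorithm, with randomization allowed, is $\frac1N\sum_{p=1}^Nc_p$, where*

$$
c_p=\min\Big\{1,\frac{M-\beta}{M/p-1/N}\Big\}\quad(p\le\kappa),\qquad
c_p=\min\Big\{1,\frac{x^*}{p-1}\Big\}\quad(p>\kappa).
$$

*For fixed $\beta\in(0,1/e)$, this optimum tends to $b+\beta$ as $N\to\infty$.*

*Proof.* The rules for different predictions can be chosen separately. So fix $p$, take a rule that wins with probability at least $\beta$, and put $c=\Pr[\tau=p\mid J=p]$. We show that $c\le c_p$ and that equality is attainable.

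**Case $p>\kappa$.** By (3), $F(x)\ge\beta$, so $x\le x^*$. Then (2) gives $c\le c_p$.

For equality, let $z=\min\{p-1,x^*\}$, and use a random cutoff $k\in\{\lfloor z\rfloor,\lceil z\rceil\}$ with mean $z$. This rule wins with probability $F(z)$, which is at least $\beta$ because $z\in[\kappa,x^*]$. Since $k\le p-1$, it has $c=\mathbb E\min\{1,k/(p-1)\}=c_p$.

**Case $p\le\kappa$.** Put $s=S_p$. The independence in the Miss Lemma gives

$$
\frac cN\le\Pr[\tau\le p,\ J\le p]=(1-s)\frac pN.
$$

Also, $S_i\le(1-s)\mathbf 1\{i<p\}+\min\{s,x/i\}$ for all $i<N$. For $i<p$ the right side is $1$, because $x\ge ps$. For $i\ge p$ the bound follows from $S_i\le s$ and (2). Substituting into (3),

$$
\beta\ \le\ (1-s)\frac pN+sF(x/s)\ \le\ M-(1-s)\Big(M-\frac pN\Big)\ \le\ M-c\Big(\frac Mp-\frac1N\Big),
$$

where $sF(x/s)$ is read as $0$ if $s=0$. Thus $c\le c_p$. By (5), $\mathrm{PEEK}(p,\kappa,c_p)$ wins with probability at least $\beta$ and attains equality.

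**The limit.** Fix $\beta\in(0,1/e)$. Since $M\ge1/e$, we have $c_p=1$ whenever $1/(1-e\beta)\le p\le\kappa$. So $c_p=\min\{1,x^*/(p-1)\}$ for all but $O(1)$ values of $p$, and the optimum is

$$
F(x^*)+\frac{x^*}N-O(1/N)=\beta+\frac{x^*}N-O(1/N).
$$

By (1), $x^*\ge bN$ and $f(x^*/N)\ge\beta-1/N$. Hence $x^*/N\to b$. ∎

The algorithm of Proposition 2.3 reaches this limit without coins. For fixed $\lambda>1$, the asymptotically optimal consistency among all deterministic algorithms is therefore $b+\beta$, while within the deterministic wait-and-accept class it is $b-a+\beta$.
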